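# Step Sizes beyond the Cocoercive Range for a Viscosity Method for Quasivariational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity iteration of Li and Wu for a common solution of an inclusion $0\in Bx+Mx$ and a fixed point problem $x=Sx$, in which $S$ has weight $\mu\in(0,1)$. Without changing the iteration, we prove strong convergence for every maximal monotone $M$ and every demicontractive $S$ with $I-S$ demiclosed at zero, provided that a common solution exists and $B$ satisfies a dissipation inequality. For suitable $c$-inverse-strongly monotone $B$, the step size can be as large as $2c(1+\mu)/\mu$, which exceeds the usual bounds $2c$ and $4c$. This applies to every convex Lipschitz gradient if the iteration is sufficiently underrelaxed. When $B$ has a nontrivial zero direct summand, no larger step works for all data. In that case we determine exactly the steps that work for all data if $B$ is a convex Lipschitz gradient or a bounded complex-linear operator. For the anchored iteration without $S$ and with bounded complex-linear $B$, the exact condition involves only the numerical range, and it does not imply inverse strong monotonicity.

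## 1. Introduction and Preliminaries

In what follows, $H$ denotes a real Hilbert space and $F(S)$ the set of fixed points of a mapping $S:H\to H$. A complex Hilbert space with inner product $(\cdot|\cdot)$ is also regarded as a real one, with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot|\cdot)$. We use the following terminology.

(1) $S$ is a *$k$-strict pseudocontraction*, where $k\in[0,1)$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$
It is *$k$-demicontractive* if $F(S)\neq\emptyset$ and this holds for $x\in H$ and $y\in F(S)$.

(2) $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$.

(3) $B:H\to H$ is *$c$-inverse-strongly monotone*, or *cocoercive*, if $c>0$ and
$$\langle Bx-By,x-y\rangle\ge c\|Bx-By\|^2,\quad\forall x,y\in H.$$

(4) $B$ is *relaxed $(\delta,r)$-cocoercive* if $\delta,r>0$ and
$$\langle Bx-By,x-y\rangle\ge-\delta\|Bx-By\|^2+r\|x-y\|^2,\quad\forall x,y\in H.$$

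For a maximal monotone $M:H\to2^H$, let $J_{M,\lambda}=(I+\lambda M)^{-1}$, and let $VI(H,B,M)$ be the solution set of the quasivariational inclusion $0\in Bx+Mx$. Put
$$S_k=kI+(1-k)S,\qquad\Omega=F(S)\cap VI(H,B,M).$$
Building on Marino and Xu [2] and Zhang et al. [3], Li and Wu [1] considered the iteration
$$
\begin{aligned}
y_n&=J_{M,\lambda}(x_n-\lambda Bx_n),\qquad t_n=\mu S_kx_n+(1-\mu)y_n,\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+(1-\beta_n)t_n-\alpha_nAt_n.
\end{aligned}\tag{1.1}
$$
Their result, in which $\mu\in(0,1)$ is implicit, reads as follows.

**Theorem LW.** *Let $M$ be maximal monotone, $S$ a $k$-strict pseudocontraction, and $B$ relaxed $(\delta,r)$-cocoercive and $\nu$-Lipschitz, with $\Omega\ne\emptyset$ and $0<\lambda<2(r-\delta\nu^2)/\nu^2$. Let $A$ be bounded, linear and self-adjoint with $A\ge\bar\gamma I$, let $f$ be a contraction with coefficient $\alpha$, and let $0<\gamma<\bar\gamma/\alpha$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and that $\{\beta_n\}$ lies in a compact subset of $(0,1)$. Then (1.1) converges strongly to the unique $z\in\Omega$ with*
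$$\langle(A-\gamma f)z,p-z\rangle\ge0,\quad\forall p\in\Omega.\tag{1.2}$$

Here $B$ is $c$-inverse-strongly monotone with $c=(r-\delta\nu^2)/\nu^2$, so the step restriction is the classical one, $\lambda<2c$. Several extensions are known for schemes of this type.

(A) Inverse strong monotonicity alone suffices when $\lambda<2c$ [3, 4]. Nonlinear $A$ and demicontractive $S$ are treated in [5] and [6], respectively.

(B) With enough underrelaxation, the forward–backward mapping can be used for $\lambda<4c$; see Giselsson [7] and Bartz, Dao and Phan [8]. This is the widest range in terms of $c$ that we know for an arbitrary maximal monotone $M$.

(C) Monotone Lipschitz operators can be handled by changing the iteration [9]. Special structure also helps when $S$ is absent. See [10, 11] for continuous-time methods in convex minimization and [12] for certain saddle point problems.

Our aim is to find how large $\lambda$ can be in (1.1) itself when $M$ and $S$ are arbitrary. To pass the bound $4c$, we replace the squared distance to a solution by a Lyapunov function adapted to $B$.

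This device comes from the theory of dissipative systems [13]; compare [14]. Adding a Bregman distance to the squared norm follows [10, 11], and Lemma 1.7(b) below is a variant of Ando's theorem on the numerical radius [15]. Our contribution is to show that one such function serves all $M$ and $S$, that the limit still solves (1.2), and that the resulting conditions are exact in the cases described in Theorems 2.5 and 2.6.

For $\mu,a\in[0,1)$, set
$$\theta=1-a,\qquad m=\frac{1-\mu}2,\qquad l=\frac{1+\mu}2,\qquad\sigma=1+\frac{al}{m}.$$
Note that $l=\mu+m=1-m$. The number $a$ will be an eventual lower bound for $\beta_n$. For $d,v,e\in H$, define
$$q(d,v,e)=2(1+\mu)\langle v,d\rangle-\mu\|v\|^2+2\langle v,e\rangle+\sigma\|e\|^2.$$

**Definition 1.1.** Let $\mu\in(0,1)$ and $\lambda>0$. We call $\lambda B$ *$(\mu,a)$-admissible* if, for every $z\in H$, there is a function $\psi:H\to\mathbb R$ with Lipschitz gradient and $\psi(0)=0$ such that $V=\|\cdot\|^2+(m/l)\psi$ is strongly convex and
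$$\psi(d+\theta e)-\psi(d)\le\theta\,q\bigl(d,\lambda(B(z+d)-Bz),e\bigr),\quad\forall d,e\in H.\tag{1.3}$$

This condition does not involve $M$ or $S$. Explicit criteria for it are given in Corollaries 2.2 and 2.3. Taking $e=0$ shows that it implies
$$\langle Bx-By,x-y\rangle\ge\frac{\mu\lambda}{2(1+\mu)}\|Bx-By\|^2,\quad\forall x,y\in H.\tag{1.4}$$

The next four lemmas are known.

**Lemma 1.2** (see [16], and [6] for (d)).

(a) *For fixed $\lambda>0$, the resolvents $J_{M,\lambda}$ of maximal monotone operators are exactly the mappings $(I+N)/2$ with $N:H\to H$ nonexpansive. Moreover, $VI(H,B,M)=F(J_{M,\lambda}(I-\lambda B))$.*

(b) *If $B$ is monotone and Lipschitz and $M$ is maximal monotone, then $B+M$ is maximal monotone. Its graph is sequentially weak-strong closed, and its zero set is closed and convex.*

(c) *If $\nabla\varphi$ is $K$-Lipschitz, then $\varphi(x+e)\le\varphi(x)+\langle\nabla\varphi(x),e\rangle+\frac K2\|e\|^2$. Consequently $\|\nabla\varphi\|^2\le2K\varphi$ if $\varphi\ge0$. If $\varphi$ is convex, then $\nabla\varphi$ is $(1/K)$-inverse-strongly monotone.*

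(d) *If $S$ is $k$-demicontractive, then $F(S)$ is closed and convex, and $\|S_kx-p\|\le\|x-p\|$ for $p\in F(S)$. A $k$-strict pseudocontraction with a fixed point is $k$-demicontractive, and $I-S$ is then demiclosed at zero.*

**Lemma 1.3** (see [17]). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant. A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative.*

**Lemma 1.4** (cf. [2]). *Let $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $0\le V_{n+1}\le(1-c_1\alpha_n)V_n+c_2\alpha_n$ for large $n$, where $c_1,c_2>0$, then $\limsup V_n\le c_2/c_1$.*

**Lemma 1.5** (operator Fejér–Riesz theorem [18]). *Let $K_0=K_0^*$ and $K_1$ be bounded operators on a complex Hilbert space. If $K_0+\zeta K_1+\bar\zeta K_1^*\ge0$ whenever $|\zeta|=1$, then there are bounded operators $C_0,C_1$ with $K_0=C_0^*C_0+C_1^*C_1$ and $K_1=C_0^*C_1$.*

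The nonseparable case of Lemma 1.5 follows by decomposing the space into separable reducing subspaces. We also need two lemmas about $q$.

**Lemma 1.6.** *For $d,v,e\in H$, put $w=d-v$ and*
$$\Phi(d,v,e)=\|d+e-mw\|^2-l\bigl(\mu\|d\|^2+m\|w\|^2\bigr).$$
*Then*
$$\Phi(d,v,e)=m\,q(d,v,e)+\frac l\theta\bigl(\|d+\theta e\|^2-\|d\|^2\bigr).\tag{1.5}$$
*If $\mu>0$, $\Phi(d,v,e)<0$ and $p=(d+e-mw)/l$, then there are real numbers $h>0$, $h_1$, $h_2$ with*
$$\mu h_1+mh_2=lh,\qquad\|p\|^2+h_1^2<\|d\|^2+h^2,\qquad\|p\|^2+h_2^2<\|w\|^2+h^2.\tag{1.6}$$

*Proof.* Since $d+e-mw=ld+e+mv$ and $m\sigma+l\theta=1$, both sides of (1.5) equal
$$\|e\|^2+2l\langle d,e\rangle+4lm\langle v,d\rangle+2m\langle v,e\rangle-\mu m\|v\|^2.$$
The inequality $\Phi<0$ means that $\mu(\|p\|^2-\|d\|^2)<m(\|w\|^2-\|p\|^2)$. We can therefore choose $\kappa$ with
$$\frac{\|p\|^2-\|d\|^2}{m}<2\kappa<\frac{\|w\|^2-\|p\|^2}{\mu}.$$
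Then $h_1=h-m\kappa/h$ and $h_2=h+\mu\kappa/h$ satisfy (1.6) for large $h$. □

For a bounded linear operator $L$ on a complex Hilbert space $X$, write $\omega_x=\lambda(Lx|x)$ and consider the condition
$$\mu\lambda^2\|Lx\|^2+\frac2\theta\left(\Bigl|\frac\sigma\theta-\omega_x\Bigr|-\operatorname{Re}\Bigl(\frac\sigma\theta-\omega_x\Bigr)\right)\le2(1+\mu)\operatorname{Re}\omega_x\quad\text{for all }\|x\|=1.\tag{N}$$
When $a=0$, it takes the following form in terms of $W=I-\lambda L$:
$$\mu\|Wx\|^2+2|(Wx|x)|\le(2+\mu)\|x\|^2,\quad\forall x\in X.\tag{1.7}$$
This is the criterion of Sz.-Nagy and Foias for $W$ to have a unitary $\rho$-dilation, with $\rho=(2+\mu)/(1+\mu)$ [19, Section I.11]. For $\mu=0$, it says that the numerical radius of $W$ is at most one.

**Lemma 1.7.** *Let $\mu,a\in[0,1)$.*

(a) *Condition (N) holds if and only if $q(x,\lambda Lx,(\zeta-1)x/\theta)\ge0$ whenever $\|x\|=|\zeta|=1$.*

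(b) *If (N) holds, then a bounded quadratic form $\psi$ on $X$ satisfies (1.3) for $B=L$. The function $V=\|\cdot\|^2+(m/l)\psi$ then satisfies $V(d)\ge\mu\|d\|^2/(1+a)$.*

*Proof.* (a) The value of $q$ in question is
$$2(1+\mu)\operatorname{Re}\omega_x-\mu\lambda^2\|Lx\|^2+\frac2\theta\operatorname{Re}\Bigl[(1-\bar\zeta)\Bigl(\frac\sigma\theta-\omega_x\Bigr)\Bigr].$$
Minimizing over $\zeta$ gives (N).

(b) There are bounded operators $Q_0=Q_0^*$, $Q_1$ and $Q_2=Q_2^*$ such that
$$q\bigl(d,\lambda Ld,(u-d)/\theta\bigr)=(Q_0d|d)+2\operatorname{Re}(Q_1u|d)+(Q_2u|u).$$
By (a), Lemma 1.5 applies to $K_0=Q_0+Q_2$ and $K_1=Q_1$. With $Y=Q_2-C_1^*C_1=C_0^*C_0-Q_0$, the expression above equals
$$\|C_0d+C_1u\|^2+(Yu|u)-(Yd|d).$$
Hence $\psi(d)=\theta(Yd|d)$ satisfies (1.3). By (1.5),
$$\frac l\theta\bigl(V(d+\theta e)-V(d)\bigr)\le\Phi(d,\lambda Ld,e).\tag{1.8}$$
For $e=-d$, the left side is $-l(1+a)V(d)$ and the right side is at most $-l\mu\|d\|^2$. □

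## 2. Main Results

**Theorem 2.1.** *Let $\mu\in(0,1)$, $a\in[0,1)$ and $\lambda>0$, and suppose that $\lambda B$ is $(\mu,a)$-admissible. Let $M$ be maximal monotone, let $S$ be $k$-demicontractive with $I-S$ demiclosed at zero, and assume that $\Omega\ne\emptyset$. Let $A$ be Lipschitz and $\bar\gamma$-strongly monotone, let $f$ be a contraction with coefficient $\alpha$, and let $0<\gamma<\bar\gamma/\alpha$. Suppose that $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

(C1) $a<\liminf\beta_n\le\limsup\beta_n<1$,

(C2) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$.

*Then, for every $x_1\in H$, the sequence (1.1) converges strongly to the unique solution $z\in\Omega$ of (1.2).*

*Proof.* By (1.4), $B$ is monotone and Lipschitz, so $\Omega$ is closed and convex by Lemma 1.2. The mapping $G=A-\gamma f$ is Lipschitz and $\eta$-strongly monotone, where $\eta=\bar\gamma-\gamma\alpha>0$. Thus (1.2) has a unique solution $z$.

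Take $\psi$ and $V$ from Definition 1.1 for this $z$. Setting $d=0$ in (1.3) gives $\nabla\psi(0)=0$. Hence, for some $K\ge1$,
$$K^{-1}\|d\|^2\le V(d)\le K\|d\|^2.\tag{2.1}$$
Below, $C$ denotes constants independent of $n$. Put
$$d_n=x_n-z,\qquad v_n=\lambda(Bx_n-Bz),\qquad w_n=d_n-v_n,\qquad e_n=t_n-x_n,$$
$$s_n=S_kx_n-z,\qquad s_n'=2(y_n-z)-w_n,\qquad u_n=d_n+(1-\beta_n)e_n.$$
By Lemma 1.2, $\|s_n\|\le\|d_n\|$ and $\|s_n'\|\le\|w_n\|$. The definition of $t_n$ gives
$$d_n+e_n-mw_n=\mu s_n+ms_n'.\tag{2.2}$$
In particular, $\|e_n\|\le C\|d_n\|$.

First, we show that $V$ decreases when the viscosity term is omitted. The identity
$$\|\mu s_n+ms_n'\|^2=l\bigl(\mu\|s_n\|^2+m\|s_n'\|^2\bigr)-\mu m\|s_n-s_n'\|^2$$
and (2.2) yield $\Phi(d_n,v_n,e_n)\le-\mu m\|s_n-s_n'\|^2$. Define
$$Q_n(e)=q(d_n,v_n,e)-\frac{\psi(d_n+\theta e)-\psi(d_n)}\theta,$$
which is nonnegative by (1.3). From (1.5),
$$V(d_n+\theta e_n)\le V(d_n)-\frac{\theta m}l\bigl(Q_n(e_n)+\mu\|s_n-s_n'\|^2\bigr).$$
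The point $u_n$ lies on the line through $d_n$ and $d_n+\theta e_n$, with parameter $(1-\beta_n)/\theta$. By (C1), this parameter eventually stays in a compact subset of $(0,1)$. Strong convexity of $V$ therefore gives $c_0>0$ such that, for large $n$,
$$V(u_n)\le V(d_n)-2c_0R_n^2,\qquad R_n:=\bigl(Q_n(e_n)+\|s_n-s_n'\|^2+\|e_n\|^2\bigr)^{1/2}.\tag{2.3}$$

Next, we prove that
$$\|S_kx_n-x_n\|+\|y_n-x_n\|+\|\nabla V(u_n)-2d_n\|\le CD_n,\qquad D_n:=R_n+\sqrt{R_n\|d_n\|}.\tag{2.4}$$
Rewrite (2.2) as
$$l(s_n-d_n)=mv_n+e_n+m(s_n-s_n').\tag{2.5}$$
Since $\langle s_n-d_n,d_n\rangle\le0$, it follows that $m\langle v_n,d_n\rangle\le2R_n\|d_n\|$. Then (1.4) gives $\|v_n\|\le CD_n$, and (2.5) bounds the first term of (2.4). The second term is bounded because
$$e_n=\mu(S_kx_n-x_n)+(1-\mu)(y_n-x_n).$$
The nonnegative functions $Q_n$ have gradients with a common Lipschitz constant. By Lemma 1.2(c),
$$\|2v_n+2\sigma e_n-\nabla\psi(d_n+\theta e_n)\|=\|\nabla Q_n(e_n)\|\le CR_n.$$
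Since $\nabla\psi$ is Lipschitz, we obtain $\|\nabla\psi(u_n)\|\le CD_n$. This bounds the third term and proves (2.4).

We now include the viscosity term. We have $d_{n+1}=u_n-\alpha_ng_n$, where $g_n=At_n-\gamma f(x_n)$ satisfies
$$\|g_n-Gx_n\|\le CR_n,\qquad\|g_n\|\le C(1+\|d_n\|).$$
By (2.4) and the strong monotonicity of $G$,
$$\langle\nabla V(u_n),g_n\rangle\ge2\eta\|d_n\|^2+2\langle Gz,d_n\rangle-C(1+\|d_n\|)D_n.$$
For any $\varepsilon>0$, two applications of Young's inequality give
$$C\alpha_n(1+\|d_n\|)D_n\le c_0R_n^2+\Bigl(\frac\varepsilon2\alpha_n+C_\varepsilon\alpha_n^2\Bigr)(1+\|d_n\|^2).$$
Apply Lemma 1.2(c) to $V(u_n-\alpha_ng_n)$, and use (2.3) and $\alpha_n\to0$. For every $\varepsilon>0$ and all sufficiently large $n$, we get
$$V(d_{n+1})\le V(d_n)-c_0R_n^2-2\eta\alpha_n\|d_n\|^2-2\alpha_n\langle Gz,d_n\rangle+\varepsilon\alpha_n(1+\|d_n\|^2).\tag{2.6}$$
Take $\varepsilon=\eta/2$ and use $-2\langle Gz,d_n\rangle\le\frac\eta2\|d_n\|^2+C$. By (2.1),
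$$V(d_{n+1})\le(1-\eta\alpha_n/K)V(d_n)+C\alpha_n.$$
Hence $\{x_n\}$ is bounded, by Lemma 1.4 and (2.1).

Finally, we show that $x_n\to z$. Suppose that $R_{n_j}\to0$ and $x_{n_j}\rightharpoonup p$. By (2.4) and demiclosedness, $p\in F(S)$. Moreover, $y_{n_j}\rightharpoonup p$ and
$$(B+M)y_{n_j}\ni\lambda^{-1}(x_{n_j}-y_{n_j})+By_{n_j}-Bx_{n_j}\to0.$$
Thus $p\in\Omega$ by Lemma 1.2(b), and so $\langle Gz,p-z\rangle\ge0$.

By weak sequential compactness, for each $\varepsilon>0$ there is therefore $\varepsilon'>0$ such that $R_n\le\varepsilon'$ implies $\langle Gz,d_n\rangle\ge-\varepsilon$. If instead $R_n>\varepsilon'$ and $n$ is large, then $c_0R_n^2+2\alpha_n\langle Gz,d_n\rangle\ge0$. In both cases, (2.6) gives
$$V(d_{n+1})\le(1-2\eta\alpha_n/K)V(d_n)+C\varepsilon\alpha_n$$
for large $n$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 1.4 and (2.1) show that $d_n\to0$. □

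To make the hypothesis explicit, define
$$\Lambda_0=\frac{2(1+\mu)\sigma}{1+\mu\sigma},\qquad\Lambda=\max\Bigl\{t>0:\ \mu t^2+\frac4\theta\max\Bigl\{t-\frac\sigma\theta,0\Bigr\}\le2(1+\mu)t\Bigr\}.$$
With $\chi(t)=2(1+\mu)/t-\mu$, the inequality defining $\Lambda$ is equivalent to
$$\chi(t)\ge0\quad\text{and}\quad\tfrac14\chi(t)\theta^2t^2-\theta t+\sigma\ge0.\tag{2.7}$$
At $t=\Lambda_0$, these two expressions equal $1/\sigma$ and $(\theta\Lambda_0-2\sigma)^2/(4\sigma)$. Since $\Lambda_0\le2\sigma$, both are positive when $a>0$. Hence $\Lambda\ge\Lambda_0$, with strict inequality for $a>0$. Direct computation also gives $2\le\Lambda_0<4$ and
$$\Lambda=\frac{2(1+\mu)}\mu>4\quad\text{whenever}\quad a\ge\frac{(1-\mu)(2+\mu)}{(1+\mu)(2-\mu)}.\tag{2.8}$$

**Corollary 2.2.** *Let $B=\nabla\varphi+B_1$, where $\varphi$ is convex with $\nu$-Lipschitz gradient and $B_1$ is $c$-inverse-strongly monotone. Suppose that*
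$$\lambda\Bigl(\frac\nu\Lambda+\frac1{c\Lambda_0}\Bigr)\le1,$$
*where a term is omitted if the corresponding summand of $B$ is absent. Then $\lambda B$ is $(\mu,a)$-admissible, so Theorem 2.1 applies.*

*Proof.* If $B=B_1$ and $\lambda\le c\Lambda_0$, take $\psi=0$. For $v=\lambda(B(z+d)-Bz)$ we have $\langle v,d\rangle\ge\|v\|^2/\Lambda_0$, and hence $q(d,v,e)\ge\|v+\sigma e\|^2/\sigma\ge0$.

Suppose next that $B=\nabla\varphi$ and $\lambda\nu\le\Lambda$. Put $\chi=\chi(\Lambda)$ and $\tau=1-\chi\theta\Lambda/2$. Since $\Lambda\ge2$, we have $\chi\Lambda\le2$, and so $\tau\ge0$. Thus
$$\psi(d)=2\tau\lambda\bigl(\varphi(z+d)-\varphi(z)-\langle\nabla\varphi(z),d\rangle\bigr)$$
is convex. By Lemma 1.2(c) and (2.7),
$$
\begin{aligned}
q(d,v,e)-\frac{\psi(d+\theta e)-\psi(d)}\theta&\ge\chi\|v\|^2+2(1-\tau)\langle v,e\rangle+(\sigma-\tau\theta\Lambda)\|e\|^2\\
&=\chi\bigl\|v+\tfrac12\theta\Lambda e\bigr\|^2+\bigl(\tfrac14\chi\theta^2\Lambda^2-\theta\Lambda+\sigma\bigr)\|e\|^2\ge0.
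\end{aligned}
$$

In general, $\lambda B$ is a convex combination of two mappings of these types. As $q$ is concave in $v$, the same combination of their functions $\psi$ satisfies (1.3). □

**Corollary 2.3.** *Let $Bx=Lx+b$, where $L$ is bounded and linear on $H$. If the complexification of $L$ satisfies (N), then $\lambda B$ is $(\mu,a)$-admissible, so Theorem 2.1 applies.*

*Proof.* Restrict to $H$ the form $\psi$ of Lemma 1.7(b). The quadratic form $V$ is coercive because $\mu>0$, and hence it is strongly convex. □

We turn to necessity. For fixed $\mu\in(0,1)$ and $a\in[0,1)$, call the pair $(B,\lambda)$ *universally convergent* if the conclusion of Theorem 2.1 holds for all $M,S,k,A,f,\gamma,x_1,\{\alpha_n\},\{\beta_n\}$ satisfying its other hypotheses.

In the next two theorems, we assume that
$$H=X\oplus X_0,\qquad X_0\ne\{0\},\qquad B=B_0\oplus0.\tag{2.9}$$
This holds, for instance, for the gradient of a least squares functional whose matrix has a nontrivial kernel. We fix a unit vector $e_0\in X_0$ and write $(x,h)$ for $x+he_0$.

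**Theorem 2.4.** *Assume (2.9), with $B_0:X\to X$ arbitrary. If $(B,\lambda)$ is universally convergent, even with $S$ restricted to nonexpansive mappings and $k=0$, then (1.4) holds. In particular, if $B$ is nonconstant and $c$ is its largest constant of inverse strong monotonicity, then $\lambda\le2c(1+\mu)/\mu$.*

*Proof.* Suppose that (1.4) fails at $z,z+d\in X$. We translate the variable and transfer a constant from $B$ to $M$, which does not affect $y_n$. We may thus assume that $z=0$ and $B0=0$.

With $v=\lambda B_0d$ we have $q(d,v,0)<0$, and so $\Phi(d,v,0)<0$. Take $w,p,h,h_1,h_2$ from Lemma 1.6. By (1.6), there are linear mappings $S,N$ of norm less than one with
$$S(d,h)=(p,h_1),\qquad N(w,h)=(p,h_2).$$
Choose $M$ with $J_{M,\lambda}=(I+N)/2$. Then $\Omega=\{0\}$, whereas $\bar x=(d,h)\ne0$ satisfies
$$\mu S\bar x+(1-\mu)J_{M,\lambda}(\bar x-\lambda B\bar x)=(lp+mw,\ lh+mh)=\bar x.$$
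For $A=I$, $\gamma=1$, $f\equiv\bar x$ and $x_1=\bar x$, the sequence (1.1) is constantly $\bar x$. This contradicts universal convergence. □

**Theorem 2.5.** *Assume (2.9), and let $\mu\in(0,1)$, $a\in[0,1)$ and $\lambda>0$.*

(a) *Let $B_0$ be the Lipschitz gradient of a convex function, with least Lipschitz constant $\nu$. Then $(B,\lambda)$ is universally convergent if and only if $\lambda\nu\le\Lambda$.*

(b) *Let $X$ be complex and $B_0=L$ bounded and complex-linear. Then $(B,\lambda)$ is universally convergent if and only if (N) holds. For $a=0$, this means that $I-\lambda L$ has a unitary $\frac{2+\mu}{1+\mu}$-dilation.*

*Proof.* Sufficiency in (a) is contained in Corollary 2.2. In (b), extend the form $\psi$ of Lemma 1.7(b) so that it is independent of the $X_0$-component, and apply Theorem 2.1.

For necessity, let $\mathbb K=\mathbb R$ in (a) and $\mathbb K=\mathbb C$ in (b), and suppose that the stated condition fails. We first find $z,x,v\in X$ and $\zeta\in\mathbb K$, with $\|x\|=|\zeta|=1$, such that
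$$\lambda\bigl(B_0(z+\omega x)-B_0z\bigr)=\omega v+o(|\omega|)\quad(\mathbb K\ni\omega\to0),\qquad q\bigl(x,v,(\zeta-1)x/\theta\bigr)<0.\tag{2.10}$$
In (b), this is Lemma 1.7(a).

In (a), put $t=\lambda\nu>\Lambda$. Apply Lemma 1.3 on segments along which the Lipschitz constant is nearly attained. This gives $z,x,v$ satisfying the first relation in (2.10), with $\|v\|$ arbitrarily close to $t$. Lemma 1.2(c) gives $\langle v,x\rangle\ge\|v\|^2/t$, so $\|v-tx\|^2\le t^2-\|v\|^2$ is arbitrarily small. On the other hand,
$$\min_{\zeta=\pm1}q\bigl(x,tx,(\zeta-1)x/\theta\bigr)=2(1+\mu)t-\mu t^2-\frac4\theta\max\Bigl\{t-\frac\sigma\theta,0\Bigr\}<0.$$
So (2.10) follows by continuity.

Next, we construct $M$. As before, assume that $z=0$ and $B0=0$. Put $w=x-v$, $e=(\zeta-1)x/\theta$ and $\xi=1+(\zeta-1)/\theta$. By (1.5) and (2.10), $\Phi(x,v,e)<0$.

We have $\|w\|>1$. Otherwise $2\langle v,x\rangle\ge\|v\|^2$, which would give $q(x,v,e)\ge\|v+e\|^2\ge0$. Take $p=(\xi x-mw)/l$ and $h,h_1,h_2$ from Lemma 1.6. Since $l\|p\|^2<\mu+m\|w\|^2$, it follows that $\|p\|<\|w\|$. Define
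$$N(\omega w,|\omega|h)=(\omega p,|\omega|h_2),\quad\omega\in\mathbb K.$$
This mapping is nonexpansive, because $|\omega-\omega'|\ge\bigl||\omega|-|\omega'|\bigr|$ and (1.6) imply
$$|\omega-\omega'|^2\bigl(\|w\|^2-\|p\|^2\bigr)+\bigl(|\omega|-|\omega'|\bigr)^2(h^2-h_2^2)\ge0.$$
Extend $N$ to $H$ by Lemma 1.3, choose $M$ with $J_{M,\lambda}=(I+N)/2$, and put $T=J_{M,\lambda}(I-\lambda B)$. Then $T0=0$. For $\Gamma(\omega)=(\omega x,|\omega|h)$, (2.10) and (1.6) give
$$\mu(\omega p,|\omega|h_1)+(1-\mu)T\Gamma(\omega)=(\xi\omega x,|\omega|h)+o(|\omega|).$$
Since $a+\theta\xi=\zeta$, we obtain
$$a\Gamma(\omega)+\theta\bigl[\mu(\omega p,|\omega|h_1)+(1-\mu)T\Gamma(\omega)\bigr]=\Gamma(\zeta\omega)+o(|\omega|).\tag{2.11}$$

We now construct $S$. For small $\varepsilon>0$, let $\beta=a+\varepsilon$, and let $\pi(\omega)$ be the projection of $(1+\varepsilon)\omega$ onto $\{\omega'\in\mathbb K:|\omega'|\le\varepsilon\}$. Define $S$ on $\{\Gamma(\omega):|\omega|\le\varepsilon\}$ by the equation
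$$\beta\Gamma(\omega)+(1-\beta)\bigl[\mu S\Gamma(\omega)+(1-\mu)T\Gamma(\omega)\bigr]=\Gamma(\zeta\pi(\omega)).\tag{2.12}$$
This mapping is Lipschitz. Since $|\pi(\omega)-\omega|\le\varepsilon|\omega|$, comparison with (2.11) shows that
$$\sup_{0<|\omega|\le\varepsilon}\frac{\|S\Gamma(\omega)-(\omega p,|\omega|h_1)\|}{|\omega|}\to0\quad\text{as }\varepsilon\to0.$$
By (1.6), we can fix $\varepsilon$ and $k_0<1$ such that $\|Sy\|\le k_0\|y\|$ on the domain of $S$.

Extend $S$ to $H$ by Lemma 1.3, and then replace $Sy$ by its projection onto the closed ball of radius $k_0\|y\|$ about the origin. Equation (2.12) is preserved, and now $\|Sy\|\le k_0\|y\|$ on all of $H$. Thus $S$ is $0$-demicontractive and $\Omega=\{0\}$. Also, $I-S$ is demiclosed at zero, since $\|y-Sy\|\ge(1-k_0)\|y\|$.

Finally, take $k=0$, $A=I$, $\gamma=1$, $f=0$, $x_1=\Gamma(\varepsilon)$, and
$$\alpha_n=\frac{\varepsilon}{(1+\varepsilon)n},\qquad\beta_n=(1-\alpha_n)\beta.$$
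Conditions (C1) and (C2) hold, and (1.1) becomes $x_{n+1}=(1-\alpha_n)(\beta x_n+(1-\beta)t_n)$. By (2.12), $x_n=\Gamma(\omega_n)$ with $\omega_{n+1}=(1-\alpha_n)\zeta\pi(\omega_n)$. Therefore
$$|\omega_{n+1}|\ge\min\Bigl\{|\omega_n|,\frac\varepsilon{1+\varepsilon}\Bigr\},$$
and $\{x_n\}$ stays away from $\Omega$. □

Theorem 2.4 shows that, under (2.9), allowing arbitrary $S$ forces $B$ to be inverse-strongly monotone. Without $S$, this restriction disappears.

**Theorem 2.6.** *Let $a\in[0,1)$ and $\lambda>0$, and let $Bx=Lx+b$ with $L$ bounded and linear on $H$. Suppose that the complexification of $L$ satisfies (N) with $\mu=0$, that is,*
$$\Bigl|\frac{1+a}{1-a}-\lambda(Lx|x)\Bigr|\le\frac{1+a}{1-a}-a\lambda\operatorname{Re}(Lx|x)\quad\text{for all }\|x\|=1.\tag{2.13}$$
*Let $M$ be maximal monotone with $VI(H,B,M)\ne\emptyset$, let $u,x_1\in H$, and assume (C1) and (C2). Then*
$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)J_{M,\lambda}(x_n-\lambda Bx_n)\tag{2.14}$$
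*converges strongly to a point of $VI(H,B,M)$.*

*If $H$ is complex and $L$ is complex-linear, then (2.13) on $H$ itself is necessary and sufficient for this conclusion to hold for all such data.*

*Proof.* Let $T=J_{M,\lambda}(I-\lambda B)$. In either setting, Lemma 1.7(b) provides a bounded nonnegative quadratic form $V$ on $H$ satisfying (1.8). Write $V(d)=\|Pd\|^2$ with $P$ bounded and real-linear. With $w=d-\lambda Ld$, inequality (1.8) reads
$$\|P(d+\theta e)\|^2-\|Pd\|^2\le2\theta\bigl(\|d+e-w/2\|^2-\|w\|^2/4\bigr).\tag{2.15}$$
Taking $e=w/2-d$ gives $\|w\|^2\le2\|Pd\|^2/\theta$. Hence
$$\|Tx-Tx'\|\le\sqrt{2/\theta}\,\|P(x-x')\|.$$
So $T=\widetilde TP$ for a Lipschitz mapping $\widetilde T$ from $H_0=\overline{PH}$ into $H$.

For $d=x-x'$ and $d+e=Tx-Tx'$, the right side of (2.15) is nonpositive by Lemma 1.2(a). Thus $U=aI+\theta P\widetilde T$ is nonexpansive on $H_0$. It fixes every point of $P(F(T))$. The points $p_n=Px_n$ satisfy
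$$p_{n+1}=\alpha_nPu+(1-\alpha_n)p_n+\frac{1-\alpha_n-\beta_n}\theta(Up_n-p_n).$$
Choose $\mu'\in(0,1)$ with $\theta\mu'>\limsup(1-\beta_n)$, and define $\beta_n'$ by
$$1-\alpha_n-\beta_n'=\frac{1-\alpha_n-\beta_n}{\theta\mu'}.$$
Then $\beta_n'$ eventually stays in a compact subset of $(0,1)$. The recursion for $p_n$ is (1.1) on $H_0$ with parameters $\mu'$ and $\beta'_n$, and with $B=M=0$, $S=U$, $k=0$, $A=I$, $\gamma=1$ and $f\equiv Pu$. Theorem 2.1, applied with $\psi=0$ and $a=0$, gives $p_n\to p\in F(U)$.

Put $z=\widetilde Tp$. Then $Pz=p$, $Tz=z$ and $Tx_n\to z$. From (2.14),
$$\|x_{n+1}-z\|\le\beta_n\|x_n-z\|+o(1),$$
and so $x_n\to z$.

Conversely, let $L$ be complex-linear and suppose that (2.13) fails. We may assume that $b=0$. By Lemma 1.7(a) and (1.5), there are $x,\zeta$ with $\|x\|=|\zeta|=1$ such that $w=x-\lambda Lx$ and $\xi=(\zeta-a)/\theta$ satisfy $\|2\xi x-w\|<\|w\|$. This inequality persists with $\xi'=(R\zeta-\beta)/(1-\beta)$ in place of $\xi$, for some $R>1$ and $\beta\in(a,1)$.

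Choose a complex-linear $N$ with $\|N\|<1$ and $Nw=2\xi'x-w$, and let $J_{M,\lambda}=(I+N)/2$. Then $T0=0$ and $Tx=\xi'x$. For $u=0$, $x_1=x$, $\alpha_n=1/(n+1)$ and $\beta_n=(1-\alpha_n)\beta$, we get $x_{n+1}=(1-\alpha_n)R\zeta x_n$. This sequence is unbounded. □

**Example 2.7.** Let $\mu\in[0,1)$, $\rho=(2+\mu)/(1+\mu)$, $a=0$ and $\lambda=1$. On $\mathbb R^2$, put $B(\xi_1,\xi_2)=(\xi_1-\rho\xi_2,\xi_2)$. Then $W(\xi_1,\xi_2)=(\rho\xi_2,0)$, and (1.7) holds on $\mathbb C^2$ because
$$\mu\rho^2|\xi_2|^2+2\rho|\xi_1||\xi_2|\le(2+\mu)|\xi_1|^2+\Bigl(\mu+\frac1{2+\mu}\Bigr)\rho^2|\xi_2|^2=(2+\mu)\bigl(|\xi_1|^2+|\xi_2|^2\bigr).$$
The least eigenvalue of the symmetric part of $B^{-1}$ is $c=1-\rho/2=\mu/(2(1+\mu))$.

For $\mu>0$, this $c$ is the largest constant of inverse strong monotonicity of $B$. So Corollary 2.3 applies with $\lambda=2c(1+\mu)/\mu>4c$, under the same conditions on $\{\beta_n\}$ as in Theorem LW. The same is true of $B\oplus0$, so the bound in Theorem 2.4 is attained. For $\mu=0$, Theorem 2.6 applies although $B$ is not inverse-strongly monotone.

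**Remark 2.8.** The results above strengthen Theorem LW in the following respects.

(1) Theorem LW is contained in the case $\varphi=0$, $a=0$ of Corollary 2.2. More generally, the case $\varphi=0$ gives the range $\lambda\le c\Lambda_0<4c$, which corresponds to [7, 8] and is not new.

(2) For convex gradients, the range becomes $\lambda\le\Lambda/\nu$, which is strictly larger whenever $a>0$. For example, let $\mu=1/2$ and $a=5/9$. Then every $\lambda\le6/\nu$ is allowed, compared with $\Lambda_0/\nu=24/(7\nu)$ and the classical bound $2/\nu$. By Theorem 2.4, the constant $6$ cannot be increased, even for nonexpansive $S$.

(3) For affine $B$, the requirement $\|I-\lambda L\|\le1$ is replaced by the strictly weaker inequality (1.7), with no additional restriction on $\{\beta_n\}$.

**Remark 2.9.** The necessity statements in Theorems 2.4 and 2.5 use the decomposition (2.9). Theorem 2.5 also uses the full class of demicontractive mappings, whereas Theorem 2.4 needs only nonexpansive ones. We do not claim that admissibility is necessary for every nonlinear $B$, or that the limit in Theorem 2.6 is the solution nearest to $u$.
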